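# Midpoint methods are nearly optimal for stationary underdamped Langevin trajectories in Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradient queries are needed to sample a unit-length trajectory of the stationary underdamped Langevin diffusion in $\mathbb R^d$. The error $\varepsilon$ is the Wasserstein distance for the supremum norm on phase-space paths. For friction $2$, potentials with known minimizer and $\frac12I\preceq\nabla^2V\preceq I$, and $d^{-1/6}\le\varepsilon\le\sqrt d/\log^{14}d$, the answer is $\widetilde\Theta(d^{1/4}/\varepsilon^{1/2})$. A deterministic midpoint scheme attains this rate with no assumption on third derivatives. The proof uses an anticipating coupling, which is uniform in time under strong convexity. The lower bound holds for all randomized adaptive first-order algorithms. For the same potentials, sampling just $(X_0,P_0,X_1)$ in total variation requires $\widetilde\Omega(d^{1/12})$ queries, although $X_0$ alone is known to require only $d^{o(1)}$.

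## 1 Introduction

The underdamped Langevin diffusion is used both to sample from $\pi\propto\exp(-V)$ and to model dynamics at equilibrium. With friction $2$, it reads

$$dX_t=P_t\,dt,\qquad dP_t=-\{2P_t+\nabla V(X_t)\}\,dt+2\,dB_t. \tag{ULD}$$

Its stationary law is $\boldsymbol\pi=\pi\otimes N(0,I)$. Sampling calls for one accurate marginal. Auto-correlations and other dynamical quantities call for an accurate process.

Zhang [Zha25] studies both tasks for midpoint discretizations. An anticipating Girsanov theorem gives bounds between path laws. Combined with a local error framework, it gives complexity $\widetilde O(d^{1/4}/\varepsilon^{1/2})$ for the last iterate in KL divergence. This last rate concerns a single marginal. It also needs a tail assumption on $\nabla^3V(X)[P,P]$, the leading term in the error of the midpoint rule.

We show that, in Wasserstein distance, the same rate holds for the whole trajectory under a Hessian bound alone. We then show that no first-order algorithm does substantially better.

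### 1.1 Related work

**Midpoint methods.** Under a Hessian bound, the randomized midpoint method [SL19] has strong error of order $\sqrt d\,h^{3/2}$, leading to $d^{1/3}$ queries. This order is optimal for reproducing the solution driven by a prescribed Brownian path from a fixed point [CLW21]. Synchronous coupling gives order two under a strong bound on $\nabla^3V$ [SZ21, PW24].

Chen, Chewi, Lu and Zhang [CCLZ26] give a sharp analysis of the last iterate of midpoint methods, with lower bounds for those methods. We claim no novelty for last-iterate consequences of our results. Pedrotti and Whalley [PW26] exploit cancellation of local errors at stationarity, as we do.

**Query complexity.** Rejection sampling on path space simulates (ULD) to high accuracy with $\widetilde O(d^{1/3})$ queries [CCRZ26]. To our knowledge, $1/3$ was the best dimension exponent available for trajectories under a Hessian bound alone. For sampling $\pi$ at condition number two, $d^{o(1)}$ queries give total variation error $1/10$ [Ope26], and $\exp(\Omega(\log^{1/3}d))$ are necessary [ZS26]. Like [ZS26], we prove lower bounds with tests that depend on the instance.

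**Couplings and time reversal.** Couplings that beat the strong order are known for smooth equations in fixed dimension [AJK14, Dav14]. Our construction uses the forward–backward martingale decomposition of Lyons and Zheng [LZ88] and time reversal of a driving Brownian motion [Par86]. Our use of Bochner's identity parallels the elliptic estimate in hypocoercivity [DMS15].

### 1.2 Approach

The mean error of one midpoint step need not be $O(\sqrt d\,h^3)$ in $L^2(\boldsymbol\pi)$. Up to a remainder of that size, however, it is the *divergence* of a field of that size. We show that such a divergence can be added to a Brownian motion while keeping it exactly Brownian. The price is a small displacement of the state.

These displacements are differences of forward and backward martingales, so they accumulate slowly. We obtain a stationary auxiliary process that follows the algorithm when read forward and the diffusion when read backward.

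For the lower bounds, we add a Gaussian random field to a quadratic potential. A true trajectory is correlated with the gradient of this field at many separated locations. A rank argument shows that $N$ queries reveal information about at most $2N$ such locations.

### 1.3 Contributions

- **Trajectory bound (Theorem 4).** If $\|\nabla^2V\|_{\rm op}\le1$, the midpoint scheme started from $\boldsymbol\pi$ has path error $O(\sqrt d\,h^2)$ on $[0,1]$. If also $\nabla^2V\succeq I/\kappa$ and $h\lesssim1/\kappa$, one coupling gives error $O(\kappa\sqrt d\,h^2)$ on every unit window.
- **Matching lower bound (Theorem 5, Corollary 6).** At condition number two, any algorithm making $N\le d^{1/3}/\log^6d$ queries has worst-case phase-space path error $\widetilde\Omega(\sqrt d/N^2)$.
- **One transition is already hard (Theorem 7).** For the same potentials, sampling $(X_0,P_0,X_1)$ at stationarity to constant total variation error needs $\widetilde\Omega(d^{1/12})$ queries.

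### 1.4 Organization

Section 2 fixes the model. Section 3 develops the change of noise, and Section 4 applies it. Section 5 states the lower bounds and constructs the hard instances. Appendix A completes their proofs, using helper lemmas from Appendix B.

## 2 Preliminaries

**Notation.** We write $z=(x,p)$ and $Z=(X,P)$. The symbols $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ denote the Euclidean (or Frobenius), supremum and $L^2$ norms. Functions on phase space are integrated against $\boldsymbol\pi$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\lesssim$, are absolute.

For a vector field $w$ on $\mathbb R^{2d}$, let

$$\delta w=\langle w,(\nabla V(x),p)\rangle-\operatorname{div}w.$$

Thus $\delta$ is the adjoint of $\nabla$ in $L^2(\boldsymbol\pi)$. It acts on matrix fields row by row, and $\delta_x$ is the corresponding adjoint of $\nabla_x$.

**General notions.** For laws on $C([0,1];\mathbb R^{2d})$, let $\mathcal W$ be the infimum of $(\mathbb E\|Z-\hat Z\|_\infty^2)^{1/2}$ over all couplings.

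**Assumption 1.** $V\in C^2(\mathbb R^d)$, $\int e^{-V}<\infty$, and $-I\preceq\nabla^2V\preceq I$.

We use two standard facts. First, $\mathbb E_\pi|\nabla V|^2\le d$. Second, if $Z$ is a stationary solution of (ULD), then so is its *reversal* $(X_{T-t},-P_{T-t})_{t\le T}$. The Brownian motion driving the reversal is a function of the path and is independent of $Z_T$.

An *$N$-query algorithm* is a randomized adaptive procedure that evaluates $(V,\nabla V)$ at no more than $N$ points. Other computation is unrestricted. Our lower bounds concern the class

$$\mathcal V=\{V\in C^\infty(\mathbb R^d):\ \nabla V(0)=0,\ \tfrac12I\preceq\nabla^2V\preceq I\}.$$

## 3 An anticipating change of noise

### 3.1 Warm-up: the error of one midpoint step

Let $1/h$ be a positive integer. On $[kh,(k+1)h]$, the scheme solves the linear equation

$$d\hat X_t=\hat P_t\,dt,\qquad d\hat P_t=-\{2\hat P_t+\nabla V(X_k^+)\}\,dt+2\,dB_t. \tag{M}$$

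Here $X_k^+$ is the position at time $kh+h/2$ obtained from $\hat Z_{kh}$ with the same noise and no force:

$$X_k^+=\hat X_{kh}+\tfrac12(1-e^{-h})\hat P_{kh}+\int_0^{h/2}(1-e^{2s-h})\,dB_{kh+s}.$$

Each step uses one gradient. Both (ULD) and (M) make sense for any continuous driving path $\omega$ with $\omega_0=0$. Denote their solutions from $z$ by $\Phi_t(z,\omega)=(X_t,P_t)$ and $\hat\Phi_t(z,\omega)$, for $t\le h$. Define

$$Q(z,\omega)=\int_0^h\nabla V(X_t)\,dt-h\nabla V(X_{h/2}),\qquad \bar Q(z)=\mathbb E\,Q(z,B),$$

and $R(z,\omega)=|p|+|\nabla V(x)|+\|\omega\|_\infty$.

**Lemma 1 (Local estimates).** Under Assumption 1, for $t\le h$:

(a) The map $(z,\omega)\mapsto\Phi_t(z,\omega)-z-(0,2\omega_t)$ is $O(h)$-Lipschitz. The same holds for $\hat\Phi_t$.

(b) $|\Phi_t-\hat\Phi_t|+|Q|\lesssim h^2R$, and $|\Phi_h-\hat\Phi_h+(0,Q)|\lesssim h^3R$.

(c) $|Q(z,\omega)-Q(z',\omega')|\lesssim h|z-z'|+h^2\|\omega-\omega'\|_\infty$.

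**Proof.** By Grönwall's inequality, both solution maps are $O(1)$-Lipschitz. Integrating their drifts gives (a). In particular, $X_t$ is $O(h)$-Lipschitz in $\omega$, which gives (c).

Grönwall's inequality also gives $|P_t|+|\nabla V(X_t)|\lesssim R$. Hence $|X_t-X^+|\lesssim hR$ and $|X_{h/2}-X^+|\lesssim h^2R$. Now (b) follows from

$$P_t-\hat P_t=-\int_0^te^{-2(t-s)}\{\nabla V(X_s)-\nabla V(X^+)\}\,ds$$

and its time integral. ∎

For the rest of this section, assume additionally that $V$ is smooth, with bounded derivatives of every order at least two. The bounds on derivatives of order three or more enter no constant.

**Lemma 2 (The mean error is a divergence).** There are $w\in C_c^\infty(\mathbb R^{2d};\mathbb R^{d\times2d})$ and $r\in L^2(\boldsymbol\pi)$ such that

$$\bar Q=-2h\,\delta w+r,\qquad \|w\|_2\lesssim\sqrt d\,h^2,\qquad \|r\|_2\lesssim\sqrt d\,h^3.$$

**Proof.** Let $\mathcal L$ and $\mathcal P_t$ be the generator and semigroup of (ULD). Set $\phi=\langle p,\nabla^2V\,p\rangle-\Delta V$, so that $\|\phi\|_2^2=2\|\nabla^2V\|_2^2\le2d$. We have

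$$\mathcal L^2\nabla V=\nabla^3V[p,p]-\nabla^2V(2p+\nabla V)=\nabla_x\phi-\delta_x(\nabla^2V)-2\nabla^2V\,p.$$

Let $L=-\delta_x\nabla_x$, $S_t=e^{tL}$, and $u=\int_0^1S_t\phi\,dt$. Then $\phi=S_1\phi-Lu$. By the spectral theorem, each of $\|Lu\|_2$, $\|\nabla_xu\|_2$ and $\|\nabla_xS_1\phi\|_2$ is at most $\|\phi\|_2$. Bochner's identity gives

$$\|\nabla_x^2u\|_2^2=\|Lu\|_2^2-\mathbb E_{\boldsymbol\pi}\langle\nabla_xu,\nabla^2V\,\nabla_xu\rangle\le4d.$$

Since $-\nabla_xLu=\delta_x(\nabla_x^2u)+\nabla^2V\,\nabla_xu$, we obtain

$$\mathcal L^2\nabla V=\delta_x(\nabla_x^2u-\nabla^2V)+\nabla^2V(\nabla_xu-2p)+\nabla_xS_1\phi.$$

Write $\|G\|_{H^1}^2=\|G\|_2^2+\|\nabla G\|_2^2$. Integration by parts yields, for $G\in C_b^1(\mathbb R^{2d};\mathbb R^d)$,

$$|\langle G,\mathcal L^2\nabla V\rangle_{\boldsymbol\pi}|\lesssim\sqrt d\,\|G\|_{H^1}.$$

The error formula for the midpoint rule, applied to $t\mapsto\mathcal P_t\nabla V$, is

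$$\bar Q=\frac12\int_0^h\min(t,h-t)^2\,\mathcal P_t\mathcal L^2\nabla V\,dt.$$

The adjoint $\mathcal P_t^*$ is $\mathcal P_t$ conjugated by $p\mapsto-p$. Stationarity and Lemma 1(a) therefore give $\|\mathcal P_t^*G\|_{H^1}\lesssim\|G\|_{H^1}$. By density, for all $G\in H^1$,

$$|\langle G,\bar Q\rangle_{\boldsymbol\pi}|\lesssim\sqrt d\,h^3\|G\|_{H^1}.$$

Take $G=(1+\delta\nabla)^{-1}\bar Q$. The left side is then $\|G\|_{H^1}^2$, so $\|G\|_{H^1}\lesssim\sqrt d\,h^3$. Since $C_c^\infty$ is a core for $\delta\nabla$ [BGL14, §3.2], we may choose $G_1\in C_c^\infty$ arbitrarily close to $G$ in graph norm. Set $w=-\nabla G_1/(2h)$ and $r=\bar Q-\delta\nabla G_1$. ∎

### 3.2 Details of the change of noise

**Lemma 3 (Absorbing a divergence).** Let $w\in C_c^\infty(\mathbb R^{2d};\mathbb R^{d\times2d})$. Let $\zeta_0\sim\boldsymbol\pi$ and the $d$-dimensional Brownian motions $B,B^\circ$ be mutually independent. There is a process $(\zeta_t)_{t\le h}$ adapted to these inputs, with $\zeta_t\sim\boldsymbol\pi$, such that:

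(a) $\tilde B_t=B_t-\int_0^t\delta w(\zeta_s)\,ds$ is a Brownian motion independent of $\zeta_h$.

(b) $\zeta_h-\zeta_0=M-\bar M$, where

$$\mathbb E[M\mid\zeta_0]=0,\qquad \mathbb E[\bar M\mid\zeta_h,\tilde B]=0,\qquad \|M\|_2=\|\bar M\|_2=\sqrt h\,\|w\|_2.$$

(c) $\|\zeta_t-\zeta_0\|_2\le2\sqrt t\,\|w\|_2$.

**Proof.** Let $w_1,\dots,w_d$ be the rows of $w$. With $Y_0=Y_0^\circ=0$, solve the Stratonovich system

$$d\zeta=\sum_iw_i(\zeta)\circ(dY^i+dY^{\circ,i}),$$
$$dY=dB-\tfrac12\delta w(\zeta)\,dt,\qquad dY^\circ=dB^\circ-\tfrac12\delta w(\zeta)\,dt.$$

Its coefficients are smooth and bounded, with bounded derivatives. Let $\mathcal X$ range over the vector fields $w_i\cdot\nabla+\partial_{y_i}$ and $w_i\cdot\nabla+\partial_{y_i^\circ}$. With respect to $\boldsymbol\pi\otimes\mathrm{Leb}$, their adjoints are $\mathcal X^*=-\mathcal X+\delta w_i$. The generator is $-\frac12\sum\mathcal X^*\mathcal X$, so the system is reversible for this measure.

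The system is also invariant under translations of $(Y,Y^\circ)$. Consequently, $\zeta_t\sim\boldsymbol\pi$ and

$$(\zeta_{h-t},\,Y_{h-t}-Y_h,\,Y^\circ_{h-t}-Y^\circ_h)_{t\le h}\overset{\rm law}=(\zeta_t,Y_t,Y_t^\circ)_{t\le h}.$$

The left side is therefore driven by independent Brownian motions $\bar B,\bar B^\circ$, jointly independent of $\zeta_h$, where

$$\bar B_t=Y_{h-t}-Y_h+\tfrac12\int_{h-t}^h\delta w(\zeta_s)\,ds.$$

Since $\tilde B_t=\bar B_{h-t}-\bar B_h$, this proves (a).

For (b), define the Itô integrals

$$M=\int_0^hw(\zeta_t)^\top dB_t,\quad M^\circ=\int_0^hw(\zeta_t)^\top dB_t^\circ,\quad \bar M=\int_0^hw(\zeta_{h-t})^\top d\bar B_t^\circ.$$

The Stratonovich integrals against $Y$ and $Y^\circ$ equal $M+D$ and $M^\circ+D$, where

$$D=\frac12\sum_i\int_0^h\{(w_i\cdot\nabla)w_i-(\delta w_i)w_i\}(\zeta_t)\,dt.$$

Time reversal preserves $D$ and changes the sign of a Stratonovich integral. Thus $\bar M+D=-(M^\circ+D)$, and

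$$\zeta_h-\zeta_0=M+M^\circ+2D=M-\bar M.$$

Conditionally on $(\zeta_h,\bar B)$, the process $\bar B^\circ$ is still Brownian. This gives the conditional mean of $\bar M$. The remaining claims in (b) follow from the martingale property and Itô's isometry. Applying (b) on $[0,t]$ gives (c). ∎

## 4 Application to the midpoint scheme

**Theorem 4 (Trajectory bound).** Adopt Assumption 1. Let $Z$ be the stationary solution of (ULD), and let $\hat Z$ follow (M).

(i) If $\hat Z_0\sim\boldsymbol\pi$, then on $[0,1]$,

$$\mathcal W(\operatorname{law}\hat Z,\operatorname{law}Z)\le C\sqrt d\,h^2.$$

(ii) Suppose also that $\nabla^2V\succeq I/\kappa$ and $h\le c/\kappa$. For any initial law $\hat Z_0\sim\boldsymbol\mu_0$, there is a single coupling on $[0,\infty)$ such that, for every integer $j\ge0$,

$$\Big\|\sup_{j\le t\le j+1}|\hat Z_t-Z_t|\Big\|_2\le C\kappa\sqrt d\,h^2+Ce^{-j/(4\kappa)}W_2(\boldsymbol\mu_0,\boldsymbol\pi).$$

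**Proof.** First take $\hat Z_0\sim\boldsymbol\pi$ and a finite integer horizon $T$. We may assume the additional smoothness used in Section 3. Indeed, Gaussian mollification preserves the Hessian bounds and approximates $V$ and $\nabla V$ uniformly. Both path laws then converge weakly, and our bounds pass to limits of couplings by lower semicontinuity. The same compactness argument lets $T\to\infty$.

**Part (A): An auxiliary chain.** Take $w,r$ from Lemma 2 and $z_0\sim\boldsymbol\pi$. At step $k$, apply Lemma 3 from $z_k$ with fresh Brownian motions. Call the resulting processes $B^k,\tilde B^k,\zeta^k$, and set

$$z_{k+1}=\Phi_h(\zeta_h^k,\tilde B^k),\qquad J_k=\zeta_h^k-z_k=M_k-\bar M_k.$$

By Lemma 3(a), each segment $\Phi_\cdot(\zeta_h^k,\tilde B^k)$ is a stationary solution of (ULD). In particular, $z_k\sim\boldsymbol\pi$ for all $k$. Concatenating the segments gives a path $\tilde Z$ with $\tilde Z_{kh}=z_k$ and a jump $J_k$ immediately after time $kh$.

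The $M_k$ are forward martingale differences. The steps after $k$ depend on step $k$ only through $z_{k+1}$. Hence Lemma 3(b) shows that the $\bar M_k$ are martingale differences in reverse order. Over any block of $1/h$ steps, Doob's inequality gives

$$\Big\|\max_{k\le l}\Big|\sum_{i=k}^lJ_i\Big|\Big\|_2\lesssim\|w\|_2\lesssim\sqrt d\,h^2. \tag{1}$$

**Part (B): Reading the chain backward.** The reversal of segment $k$ solves (ULD) with a Brownian motion independent of $z_{k+1}$. That Brownian motion is therefore independent of all later steps. Concatenating these Brownian motions in reverse order gives a Brownian motion independent of $\tilde Z_T$.

Use it to drive (ULD) from $\tilde Z_T$ with the momentum flipped, and let $Z$ be the reversal of the solution. Then $Z$ has exactly the stationary path law.

The reversals of $Z$ and $\tilde Z$ solve the same integral equation with the same noise, apart from the jumps. For $T=1$, Grönwall's inequality and (1) give

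$$\big\|\,\|Z-\tilde Z\|_\infty\big\|_2\lesssim\sqrt d\,h^2. \tag{2}$$

By Grönwall's inequality, $\sup_{t\le1}(|P_t|+|\nabla V(X_t)|)$ has $L^2$ norm $O(\sqrt d)$. Together with (2), this gives

$$\big\|\max_{k<1/h}R(z_k,B^k)\big\|_2\lesssim\sqrt d. \tag{3}$$

**Part (C): Reading the chain forward.** Let $\hat Z$ solve (M) from $z_0$, driven by the concatenation of the $B^k$. It has exactly the law of the scheme.

By Lemma 1(c), $\bar Q$ is $O(h)$-Lipschitz. Lemmas 2 and 3(c) thus give

$$2(\tilde B_t^k-B_t^k)=\frac1h\int_0^t(\bar Q-r)(\zeta_s^k)\,ds=\frac th\,\bar Q(z_k)+\rho_k(t), \tag{4}$$

where $\|\rho_k\|_\infty$ has $L^2$ norm $O(\sqrt d\,h^3)$.

The variables $m_k=Q(z_k,B^k)-\bar Q(z_k)$ are forward martingale differences. Lemma 1(c) gives $\|m_k\|_2\lesssim\sqrt d\,h^{5/2}$. By Lemma 1(a,b) and (4), the following equalities hold up to errors of $L^2$ norm $O(\sqrt d\,h^3)$:

$$\begin{aligned}z_{k+1}&=\Phi_h(z_k,B^k)+J_k+(0,\bar Q(z_k))\\&=\hat\Phi_h(z_k,B^k)+J_k-(0,m_k).\end{aligned}$$

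The mean quadrature error has cancelled. Over $1/h$ steps, the maximal partial sums of the $J_k$, the $m_k$ and the remainders are all $O(\sqrt d\,h^2)$ in $L^2$. Lemma 1(a) and the discrete Grönwall inequality give the same bound for $\max_k|z_k-\hat Z_{kh}|$.

Between grid points, Lemma 1 gives

$$|\tilde Z_{kh+t}-\hat Z_{kh+t}|\lesssim|z_k-\hat Z_{kh}|+|J_k|+\|\tilde B^k-B^k\|_\infty+h^2R(z_k,B^k).$$

Now apply (1), (3), (4) and the bound $|\bar Q(z)|\lesssim h^2(R(z,0)+\sqrt d)$. On $[0,1]$, we get

$$\big\|\,\|\tilde Z-\hat Z\|_\infty\big\|_2\lesssim\sqrt d\,h^2. \tag{5}$$

Together with (2), this proves (i).

**Part (D): Long times.** Use the equivalent norm $|z|_*^2=|x|^2+|q|^2$, where $q=x+p$. For $I/\kappa\preceq H\preceq I$, the map $\mathsf A_Hz=(p,-2p-Hx)$ satisfies

$$\langle z,\mathsf A_Hz\rangle_*=-|z|_*^2+\langle q,(2I-H)x\rangle\le-\frac{|z|_*^2}{2\kappa}.$$

Solutions of (ULD) with the same noise therefore contract at rate $1/(2\kappa)$. One step of (M) acts on differences as $I+h\mathsf A_H+O(h^2)$, where $H$ is an averaged Hessian. For $h\le c/\kappa$, the scheme contracts at rate $1/(4\kappa)$.

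Because the auxiliary chain is stationary, (2) and (5) hold on every unit window when the comparison process is restarted from $\tilde Z$. The restart is at the right endpoint for (2) and at the left endpoint for (5). Propagate these errors backward and forward, respectively. Each geometric series sums to $O(\kappa)$.

Finally, run a second copy of the scheme from $\boldsymbol\mu_0$, with the same noise and optimally coupled initial points. Its contraction gives the last term in (ii). ∎

**Remark.** At grid times, Theorem 4 also holds for the deterministic double midpoint scheme of [Zha25], with midpoints $h/3$ and $h/2$. Its one-step map satisfies Lemma 1(a,b) at $t=h$ and the expansion in Part (D).

## 5 Lower bounds

Throughout, $d\to\infty$, and $o(1)$ is uniform over the algorithms and query budgets considered. The process $Z$ is the stationary solution of (ULD) on $[0,1]$.

**Theorem 5 (Trajectories).** Let $1\le N\le d^{1/3}/\log^6d$. For every $N$-query algorithm that outputs a continuous phase-space path $\hat Z$, there is $V\in\mathcal V$ such that, under every coupling,

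$$\mathbb P\Big\{\|\hat Z-Z\|_\infty\ge\frac{\sqrt d}{N^2\log^{13}d}\Big\}=1-o(1).$$

**Corollary 6.** For $d^{-1/6}\le\varepsilon\le\sqrt d/\log^{14}d$, the number of queries needed to guarantee $\mathcal W(\operatorname{law}\hat Z,\operatorname{law}Z)\le\varepsilon$ on $\mathcal V$ lies between

$$\frac{d^{1/4}}{\varepsilon^{1/2}\log^7d}\qquad\text{and}\qquad\frac{Cd^{1/4}\log d}{\varepsilon^{1/2}}.$$

**Proof.** Apply Theorem 5 with $N$ equal to the integer part of the first expression. For the upper bound, start (M) at $0$, whose $W_2$ distance to $\boldsymbol\pi$ is $O(\sqrt d)$. Apply Theorem 4(ii) with $h=c\,\varepsilon^{1/2}d^{-1/4}$, rounded so that $1/h$ is an integer, and output the window $j=\lceil C\log d\rceil$. ∎

**Theorem 7 (One transition).** Let $N\le d^{1/12}/\log^3d$. For every $N$-query algorithm, there is $V\in\mathcal V$ for which its output law is at total variation distance $1-o(1)$ from $\operatorname{law}(X_0,P_0,X_1)$.

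By [Ope26], the pair $(X_0,P_0)$ can be sampled on $\mathcal V$ to error $1/10$ with $d^{o(1)}$ queries. The polynomial cost in Theorem 7 therefore comes from the transition. We do not know whether its exponent is sharp. We also make no lower bound claim for outputs that omit the momentum.

### 5.1 The hard instances

Set $\Lambda=\log d$. For a parameter $\ell\in[d^{-1/3},\Lambda^{-3}]$, let

$$\lambda=\ell\sqrt d,\qquad A=\ell^2\sqrt d/\Lambda^2,\qquad \mathcal B=\{y\in\mathbb R^d:|y|\le2/\ell\}.$$

Let $U$ be the centered Gaussian field with covariance $K(y-y')$, where $K(y)=e^{-|y|^2/2}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and is supported in $[\frac12,4]$. Define

$$V(x)=\tfrac38|x|^2+W(x),\qquad W(x)=A\,\chi(|x|^2/d)\,U(x/\lambda).$$

Write $\pi_0=N(0,\frac43I)$. Let $\|f\|_{C^3}$ be the supremum over $\mathcal B$ of $\sum_{j\le3}\|\nabla^jf\|_{\rm op}$. Call $U$ *good* if $\|U\|_{C^3}\le\Lambda\sqrt d$. By Lemma 9, this has probability $1-o(1)$. For good $U$, the product rule gives

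$$|W|\le\ell^2d,\qquad|\nabla W|\lesssim\ell\sqrt d,\qquad\|\nabla^2W\|_{\rm op}\lesssim1/\Lambda. \tag{6}$$

Thus $V\in\mathcal V$ for large $d$.

We may give the algorithm direct access to $(U,\nabla U)$, since this determines the answers for $V$. For every $U$, good or not, we stop it after $N$ queries. Let $\mathcal T$ consist of its internal randomness and all answers, and write

$$\bar U=\mathbb E[U\mid\mathcal T],\qquad U^\perp=U-\bar U.$$

Each query point is determined by the internal randomness and earlier answers. Successive Gaussian conditioning therefore shows that, given $\mathcal T$, the field $U^\perp$ is centered Gaussian with covariance dominated by that of $U$. It also shows that

$$\bar U(y)=\sum_{i=1}^N(a_i+\langle b_i,y\rangle)K(y-q_i), \tag{7}$$

where $q_i$ are the query points and $a_i,b_i$ depend on $\mathcal T$. By Lemma 9 and Jensen's inequality, with probability $1-o(1)$,

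$$\|\bar U\|_{C^3}+\|U^\perp\|_{C^3}\le\Lambda\sqrt d. \tag{8}$$

**Lemma 8 (Queries inform few locations).** Suppose (8) holds. Among any $n\le d$ points of $\mathcal B$ at pairwise distance at least $\Lambda$, at most $2N$ satisfy $|\nabla\bar U|\ge1$.

**Proof.** Consider the kernel

$$F(y,y')=e^{-|y-y'|^2/8}\,\bar U\big(\tfrac{y+y'}2\big).$$

By the parallelogram law, the $i$th term of (7) contributes

$$\big(a_i+\tfrac12\langle b_i,y\rangle+\tfrac12\langle b_i,y'\rangle\big)\,e^{-|y-q_i|^2/4}\,e^{-|y'-q_i|^2/4}.$$

Hence $F$ has rank at most $2N$.

Keep only the points $y_j$ with $|\nabla\bar U(y_j)|\ge1$, and let $u_j$ be the unit vector along that gradient. The matrix with entries $\langle u_i,\nabla_yF(y_i,y_j)\rangle$ also has rank at most $2N$. Its diagonal entries are at least $1/2$. By (8), its other entries are $O(de^{-\Lambda^2/9})=o(1/d)$. The matrix is strictly diagonally dominant, so it has full rank. ∎

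## Appendix A. Proofs of the lower bounds

Let $\mathcal R$ be the set of continuous paths $(x,p)$ on $[0,1]$ with $\dot x=p$ and

$$d\le|x_t|^2\le2d,\qquad|p_t|\le2\sqrt d,\qquad|x_t-x_s|\ge c_0\sqrt d\,|t-s|,$$
$$|p_t-p_s|\le C_0\sqrt{d|t-s|}\quad\text{whenever }|t-s|\ge1/d.$$

By Lemma 10, the constants can be chosen so that $Z\in\mathcal R$ with probability $1-o(1)$. Probabilities below include the randomness of $U$.

### A.1 Proof of Theorem 5

Choose

$$\ell=\frac1{20N\Lambda^3},\qquad \eta=\frac\ell{\Lambda^2},\qquad \varepsilon=\frac{\sqrt d\,\ell^2}{\Lambda^6},\qquad a=\frac{A\sqrt{d\eta}}\lambda=\frac{\sqrt d\,\ell^{3/2}}{\Lambda^3}.$$

For large $d$, we have $a\ge\Lambda$, $\eta\ge1/d$ and $\varepsilon\ge\sqrt d/(N^2\Lambda^{13})$. Let $n=\lfloor1/(2\Lambda^2\ell)\rfloor\ge8N$, and set $t_j=j\Lambda^2\ell$ for $1\le j\le n$.

For $z\in\mathcal R$ and a field $f$, define

$$y_j=\frac{x_{t_j}}\lambda,\qquad v_j=\frac1{\sqrt{d\eta}}\Big(p_{t_j+\eta}-p_{t_j}+\int_{t_j}^{t_j+\eta}(2p_s+\tfrac34x_s)\,ds\Big),$$
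$$\xi_j(z,f)=-\langle v_j,\nabla f(y_j)\rangle.$$

The points $y_j\in\mathcal B$ are $\Lambda$-separated, and $|v_j|\lesssim1$. Our test set is

$$\mathcal G_U=\{z\in\mathcal R:\ \xi_j(z,U)\ge a/6\text{ for at least }3n/4\text{ indices }j\}.$$

**The diffusion passes the test.** Let $g_j=\nabla U(X_{t_j}/\lambda)$. At a point independent of $U$, this gradient would be standard Gaussian. Its norm would then lie in $[\sqrt d/2,2\sqrt d]$ except with probability $e^{-cd}$. For good $U$, (6) gives $d\pi/d\pi_0\le e^{2\ell^2d}=e^{o(d)}$. So the same norm bounds hold for $g_j$ with probability $1-o(1)$.

If $Z\in\mathcal R$, then (ULD) gives

$$\sqrt{d\eta}\,v_j=2(B_{t_j+\eta}-B_{t_j})-\frac A\lambda\int_{t_j}^{t_j+\eta}\nabla U(X_s/\lambda)\,ds.$$

For good $U$, the integrand is within $2\sqrt d/\Lambda$ of $g_j$. The integral therefore contributes at least $a/5$ to $\xi_j(Z,U)$. The Brownian increment is independent of $g_j$, so it contributes a conditionally centered Gaussian of standard deviation at most $4$.

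Each index thus passes with probability $1-o(1)$, uniformly in $j$. Markov's inequality gives $\mathbb P\{Z\in\mathcal G_U\}=1-o(1)$.

**The output is far from the test set.** If $\operatorname{dist}(\hat Z,\mathcal R)\ge\varepsilon$, there is nothing to prove. Otherwise, use a countable dense subset of $\mathcal R$ to choose a $\mathcal T$-measurable $z^0\in\mathcal R$ within $\varepsilon$ of $\hat Z$. Let $y_j^0,v_j^0$ be its test quantities, and let $H$ be the $d\times n$ matrix with columns

$$H_j=\nabla^2U^\perp(y_j^0)\,v_j^0.$$

Given $\mathcal T$, each $\xi_j(z^0,U^\perp)$ is centered Gaussian with variance $O(1)$. So is $\langle u,H\theta\rangle$ for all unit vectors $u,\theta$. Indeed, its variance is at most the corresponding variance for $U$, and covariances between distinct $y_j^0$ are $O(e^{-\Lambda^2/3})$. Markov's inequality and a union bound over $1/4$-nets of the two spheres give, with probability $1-o(1)$,

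$$\frac1n\sum_j|\xi_j(z^0,U^\perp)|\le\sqrt\Lambda,\qquad\|H\|_{\rm op}\lesssim\sqrt d. \tag{9}$$

Assume (8) and (9). Take any $z\in\mathcal R$ within $\varepsilon$ of $\hat Z$; it may depend on $U$. Put $\Delta_j=y_j-y_j^0$. Both $z$ and $z^0$ satisfy $\dot x=p$, so

$$\max_j|\Delta_j|+\sum_j|\Delta_{j+1}-\Delta_j|\le4\varepsilon/\lambda.$$

Every signed partial sum of the $H_j$ has norm at most $\sqrt n\,\|H\|_{\rm op}$. Summation by parts therefore gives

$$\sum_j|\langle H_j,\Delta_j\rangle|\lesssim\varepsilon\sqrt{nd}/\lambda.$$

Also $|v_j-v_j^0|\lesssim\varepsilon/\sqrt{d\eta}$. Taylor's formula and (8) now yield

$$\frac1n\sum_j|\xi_j(z,U^\perp)|\lesssim\sqrt\Lambda+\frac{\varepsilon\Lambda}{\sqrt\eta}+\frac\varepsilon\lambda\sqrt{\frac dn}+\Lambda\sqrt d\,\frac{\varepsilon^2}{\lambda^2}=o(a). \tag{10}$$

Here the last three terms are each $O(a/\Lambda)$.

By Lemma 8, $|\xi_j(z,\bar U)|\lesssim1$ for all but $2N\le n/4$ indices. If $z$ belonged to $\mathcal G_U$, at least $n/2$ indices would have $\xi_j(z,U^\perp)\ge a/6-C$. This contradicts (10). Hence $\operatorname{dist}(\hat Z,\mathcal G_U)\ge\varepsilon$ with probability $1-o(1)$.

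By averaging, there is a good $U$ for which both conclusions hold with conditional probability $1-o(1)$. Each concerns only one marginal law, so the theorem holds under every coupling. ∎

### A.2 Proof of Theorem 7

Take $\ell=\Lambda^2d^{-1/4}$, so that $A=\Lambda^2$. Let $n=\lfloor\ell^{-1/3}/\Lambda^2\rfloor\ge8N$ and $t_j=j\Lambda^2\ell\le\ell^{2/3}$ for $1\le j\le n$.

For a triple $(x_0,p_0,x_1)$, put $y_j=(x_0+t_jp_0)/\lambda$. Let $v$ be $x_1$ minus the time-one solution of $\ddot x+2\dot x+\frac34x=0$ from $(x_0,p_0)$. The triple *passes* if $|p_0|\ge c_0\sqrt d$, every $y_j$ lies in $\mathcal B$, $v\ne0$, and

$$-\langle v,\nabla U(y_j)\rangle\ge\Lambda|v|\quad\text{for at least }3n/4\text{ indices }j.$$

**The output fails.** Suppose the first three conditions hold, so the $y_j$ are $\Lambda$-separated. Given $\mathcal T$, the variables $\langle v/|v|,\nabla U^\perp(y_j)\rangle$ are centered Gaussian with variance at most $1$. With probability $1-o(1)$, all are smaller than $\Lambda-1$ in absolute value. Passing would then require $|\nabla\bar U(y_j)|\ge1$ at $3n/4>2N$ points. On the event (8), this contradicts Lemma 8.

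**The diffusion passes.** For $Z\in\mathcal R$, the first two conditions hold and $|v|\lesssim\sqrt d$. Fix $j$ and put $g=\nabla U(y_j)$. By Markov's inequality, it suffices to show that, uniformly in $j$,

$$-\langle v,g\rangle\gtrsim A\sqrt d\quad\text{with probability }1-o(1). \tag{11}$$

Remove $g$ from the field by setting

$$U'(y)=U(y)-\langle g,y-y_j\rangle K(y-y_j).$$

Let $W'$ and $X'$ be the corresponding perturbation and solution, with the same $Z_0$ and $B$. With $\Gamma(t)=e^{-t/2}-e^{-3t/2}$, variation of constants gives

$$v=2\int_0^1\Gamma(1-s)\,dB_s-b+(X_1-X_1'),\qquad b=\int_0^1\Gamma(1-s)\nabla W'(X_s')\,ds. \tag{12}$$

Suppose temporarily that $X_0\sim\pi_0$ is independent of $U$. Then $g$ is standard Gaussian and independent of $(U',Z_0,B)$. Except with probability $e^{-\Lambda^5}$,

$$\sqrt d/2\le|g|\le2\sqrt d,\qquad|\langle u,g\rangle|\le\Lambda^3|u|, \tag{13}$$

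for $u=b$ and for every $u=X_s'/\lambda-y_j$ with $s\in\{0,1/d,\dots,1\}$.

The actual law has density $e^{-W(X_0)}/\int e^{-W}d\pi_0$ with respect to this temporary law. By Jensen's inequality, the second moment of this density is at most

$$\iint\mathbb E\,e^{2W(x')-2W(x)}\,\pi_0(dx)\,\pi_0(dx')\le e^{8A^2}=e^{8\Lambda^4}.$$

By Cauchy–Schwarz, (13) holds with probability $1-o(1)$ under the actual law too.

Work on this event, with $U$ good and $Z\in\mathcal R$. Then $W'$ satisfies the gradient and Hessian bounds in (6). Put $u_s=X_s/\lambda-y_j$. The increment bound on $P$ and the inequality $t_j^{3/2}\le\ell$ give $|u_{t_j}|\lesssim1$. Hence

$$c_0|s-t_j|/\ell-C\le|u_s|\le2|s-t_j|/\ell+C. \tag{14}$$

The removed force is

$$f_s=\nabla(W-W')(X_s)=\frac A\lambda K(u_s)\{g-u_s\langle u_s,g\rangle\}.$$

By (14), $\int_0^1|f_s|\,ds\lesssim A$. Grönwall's inequality and $\|\nabla^2W'\|_{\rm op}\lesssim1/\Lambda$ then give

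$$\|X-X'\|_\infty\lesssim A,\qquad X_1-X_1'=-\int_0^1\Gamma(1-s)f_s\,ds+O(A/\Lambda).$$

The first of these bounds, (13), (14) and $|\dot u_s|\le2/\ell$ imply

$$\sup_s|\langle u_s,g\rangle|\lesssim\Lambda^3/\ell+\ell\sqrt d+1=o(\sqrt d).$$

Thus $\langle f_s,g\rangle\ge AdK(u_s)/(5\lambda)$. By (14), $\int_0^1\Gamma(1-s)K(u_s)\,ds\gtrsim\ell$. It follows that

$$-\langle X_1-X_1',g\rangle\gtrsim A\sqrt d.$$

It remains to bound the other two terms in (12). We have $|\langle b,g\rangle|\lesssim\Lambda^3\ell\sqrt d$. Since $B$ is independent of $g$, the Brownian term contributes at most $\Lambda\sqrt d$ with probability $1-o(1)$. Both bounds are $o(A\sqrt d)$, which proves (11).

Averaging gives a good $U$ for which the diffusion passes and the output fails, each with probability $1-o(1)$. ∎

## Appendix B. Helper lemmas

**Lemma 9.** $\mathbb E\|U\|_{C^3}\lesssim\sqrt{d\Lambda}$.

**Proof.** For $j\le3$, consider the Gaussian process $\nabla^jU(y)[u_1,\dots,u_j]$, indexed by $y\in\mathcal B$ and unit vectors $u_i$. The spectral measure of $U$ is standard Gaussian. The process therefore has variance $O(1)$, and its canonical metric is at most a constant times the Euclidean metric. Its $s$-covering number is at most $(C/(\ell s))^{4d}$ for $s\lesssim1$. Dudley's entropy bound gives $O(\sqrt{d\log(1/\ell)})$. ∎

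**Lemma 10.** For suitable absolute constants $c_0,C_0>0$, we have $\mathbb P\{Z\in\mathcal R\mid U\}=1-o(1)$ uniformly over good $U$.

**Proof.** Extend $Z$ to a two-sided stationary solution. Write $Z=Z^0+Z^1$, where $Z^0$ is the stationary solution for $W=0$ driven by the same Brownian motion. Then $Z^1$ is the convolution of $(0,-\nabla W(X))$ with an exponentially decaying matrix exponential. By (6),

$$|Z^1_t|+|\dot Z^1_t|\lesssim\ell\sqrt d=o(\sqrt d).$$

The coordinates of $Z^0$ are independent copies of one fixed Gaussian process, with position variance $4/3$ and momentum variance $1$. By the law of large numbers in $C([0,1]^2)$, the functions $\langle X_s^0,X_t^0\rangle/d$ and $\langle P_s^0,P_t^0\rangle/d$ converge uniformly to its covariances. This gives the bounds on $|X_t|$ and $|P_t|$.

Integrate the second convergence over $[s,t]^2$. Since each position coordinate has increment variance at least $c(t-s)^2$ on $[0,1]$, we obtain the lower bound on $|X_t-X_s|$.

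Finally, Gaussian concentration and a union bound over intervals with endpoints in $d^{-1}\mathbb Z$ give $|B_t-B_s|\lesssim\sqrt{d|t-s|}$ for all $|t-s|\ge1/d$, with probability $1-o(1)$. Substituting this into (ULD) gives the increment bound on $P$. ∎
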